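\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\post}[1]{\langle #1\rangle}
\newcommand{\bA}{\bar A}
\newcommand{\Ynew}{Y_{\mathrm{new}}}
\newcommand{\Yold}{Y_{\mathrm{old}}}

\title{Random geometric graphs with smooth kernels:\\ the likelihood ratio down to the spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

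\begin{document}
\maketitle

\begin{abstract}
Consider a random geometric graph on $n$ uniform points of the sphere $S^{d-1}$, with a smooth kernel $K$ that is bounded away from $0$ and $1$ and has $K'(0)\neq0$. Mao, Wu and Xu proved that the threshold for distinguishing it from an Erd\H{o}s--R\'enyi graph is $d=n^{3/4}$. For the same kernels we determine the likelihood ratio itself, in a range of dimensions that extends polynomially below this threshold.

Let $\lambda$ be the eigenvalue of the standardized kernel on linear functions. Suppose that $n,d\to\infty$ with $\theta=n\lambda^2\le1-\epsilon$, which allows $d$ to be of order $\sqrt n$. Under the geometric model, the log-likelihood ratio equals an explicit combination of signed cycle counts, up to a remainder of variance $O(\theta^2)$. It is asymptotically normal, and the Kullback--Leibler divergence is asymptotic to $\frac{d^2}{4}\sum_{k\ge3}\theta^k/k$. We deduce the optimal error exponent at fixed power, and an infinite sequence of sharp thresholds $d=n^{(k+1)/(2k)}$ whose first member is $n^{3/4}$. The second member, $n^{2/3}$, is the threshold within this range for estimating the dimension when the edge density is known and the kernel is not. The main step computes the posterior probability of an unobserved edge to accuracy $d^{-2}$ in $L^2$.
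\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setup}

\paragraph{Random geometric graph}
Let $x=(x_1,\dots,x_n)$ consist of independent uniform points of $S^{d-1}$, and put $X_{ij}=x_i^\top x_j$. For a kernel $K:[-1,1]\to[0,1]$, the random geometric graph (RGG) has edges $A_{ij}\sim\mathrm{Bern}(K(X_{ij}))$, independent given $x$. We write $P$ for the law of $A$, $p=\E K(X_{12})$ for its edge density, and $Q$ for the law of $G(n,p)$.

\paragraph{Detection problem}
The task is to test $P$ against $Q$ from the graph alone. For step-function kernels of constant density, Bubeck, Ding, Eldan and R\'acz \cite{BDER} located the critical dimension at $n^3$. Sharp results for sparser graphs appear in \cite{DMS1,HMS,DMS2}. Our starting point is the main theorem of Mao, Wu and Xu \cite[Theorem 1]{MWX}. It concerns a fixed $C^\infty$ kernel that is bounded away from $0$ and $1$ and has $K'(0)\ne0$. It states that $\TV(P,Q)\to0$ if $d\gg n^{3/4}$, and that signed triangles give $\TV(P,Q)\to1$ if $d\ll n^{3/4}$.

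Later work has gone in two directions. The first is to find the threshold for other kernels. Huang and Li \cite{HL} treat fixed kernels that have a cusp or are flat to finite order at zero. Luo \cite{Luo} treats dense polynomial kernels of bounded degree and disproves the spectral conjecture of \cite{MWX}. The second direction is to resolve the critical window, where the log-likelihood ratio has constant order and reduces to the signed triangle count. This is done by Mao and Wee \cite{MW} for dense step-function kernels, and by Lin and Lu \cite{LL1,LL2} for certain quadratic and cubic kernels.

For the kernels of \cite{MWX}, these works do not describe the likelihood ratio when $d\ll n^{3/4}$. They leave open how small the error of a test can be there, whether triangles still carry all the information, and which features of $K$ and $d$ the graph reveals. We address these questions for $C^4$ kernels bounded away from $0$ and $1$ with $K'(0)\ne0$, throughout the range
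\begin{equation}\label{eq:range}
d\ge(1+\epsilon)|b|\sqrt n,\qquad b=\frac{K'(0)}{\sqrt{K(0)(1-K(0))}} .
\end{equation}
Our contributions in this range are the following.
\begin{itemize}
\item Under $P$, the log-likelihood ratio is an explicit sum of signed cycle counts plus a remainder of variance $O(n^2/d^4)$. We obtain its exact asymptotic mean and a central limit theorem (Theorem~\ref{thm:main}). This recovers the threshold $n^{3/4}$, and gives the limiting total variation at the threshold and the optimal error exponent at fixed power below it.
\item Keeping only the cycles of length at most $k$ changes the log-likelihood ratio by a constant plus $o_P(1)$ if and only if $d\gg n^{(k+1)/(2k)}$. The case $k=2$ is the detection threshold.
\item For $d\gg\sqrt n$, the RGG is close in total variation to an explicit random graph with no latent variables (Theorem~\ref{thm:model}). This graph depends on the kernel through only two numbers.
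\end{itemize}

\subsection{Notation}

The standardized kernel and edges are
\[
\kappa(t)=\frac{K(t)-p}{\sqrt{p(1-p)}},\qquad \bA_e=\frac{A_e-p}{\sqrt{p(1-p)}},
\]
and $\kappa_e=\kappa(X_e)$ for a pair $e$. As an integral operator on the sphere, $\kappa$ acts on the $d$-dimensional space of linear functions with eigenvalue $\lambda$, where
\[
\lambda=\E[X_{12}\,\kappa(X_{12})].\qquad\text{We set}\qquad\theta=n\lambda^2 .
\]
For an array $y=(y_e)$ and a set or multiset $F$ of pairs, let $y_F=\prod_{e\in F}y_e$. Paths and cycles are self-avoiding and are identified with their edge sets. Let $T_k(y)=\sum_\gamma y_\gamma$, where the sum is over the $M_k=n(n-1)\cdots(n-k+1)/(2k)$ cycles of length $k$ on $[n]$. Thus $T_k(\bA)$ is the signed $k$-cycle count. Put $L=\lceil\log^2n\rceil$ and
\[
\Lambda=\log\frac{P(A)}{Q(A)},\qquad S_k=\sum_{j=3}^kd\lambda^j\,T_j(\bA),\qquad V_k=\frac{d^2}{2}\sum_{j>k}\frac{\theta^j}{j},\qquad V=V_2,
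\]
with $S_2=0$. Expectations, variances and the norms $\|\cdot\|_q$ refer to the joint law of $(x,A)$ in the RGG. The standard normal distribution function is $\Phi$.

\section{Main results}

Let $\cK_B$ be the class of $K\in C^4[-1,1]$ such that $1/B\le K\le1-1/B$, $|K'(0)|\ge1/B$, and the first four derivatives of $K$ are bounded by $B$ in absolute value. Every kernel covered by \cite[Theorem 1]{MWX} belongs to some $\cK_B$. Our standing assumption is that, for constants $B$ and $\epsilon>0$,
\begin{equation}\label{A}
n,d\to\infty,\qquad K\in\cK_B,\qquad\theta\le1-\epsilon. \tag{A}
\end{equation}
The kernel may depend on $n$. Implicit constants depend only on $B$ and $\epsilon$, and on any parameter declared to be fixed.

Under \eqref{A} we have $\lambda=(1+O(1/d))\kappa'(0)/d$; see \eqref{eq:lambda}. Hence
\[
\theta\asymp n/d^2,\qquad d\gtrsim\sqrt n,\qquad V\asymp n\theta^2\asymp n^3/d^4 .
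\]
For a fixed kernel, \eqref{A} is the range \eqref{eq:range} with a different $\epsilon$.

\subsection{The likelihood ratio}

\begin{theorem}\label{thm:main}
Assume \eqref{A}. The following hold under $P$.
\begin{enumerate}
\item[(a)] $\Var(\Lambda-S_L)=O(\theta^2)$.
\item[(b)] The divergence is $(1+O(n^{-1/4}))V/2$, that is,
\[
\KL(P\|Q)=\big(1+O(n^{-1/4})\big)\,\frac{d^2}{4}\Big(\log\frac1{1-\theta}-\theta-\frac{\theta^2}{2}\Big).
\]
\item[(c)] For each fixed $k\ge2$, $(S_L-S_k-\E[S_L-S_k])/\sqrt{V_k}$ converges in law to $\cN(0,1)$. So does $(\Lambda-\KL(P\|Q))/\sqrt V$.
\end{enumerate}
\end{theorem}

When $d\gg\sqrt n$, part (a) says that $P(A)/Q(A)=(1+o_P(1))e^{S_L+c_n}$ for constants $c_n$, although the logarithm of this ratio may be as large as $n^{1-o(1)}$. For a fixed kernel, part (b) then reads $\KL(P\|Q)\sim b^6n^3/(12d^4)$. When $d\asymp\sqrt n$, the log-likelihood ratio fluctuates on the scale $\sqrt n$, while the remainder has bounded variance.

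For $\eta\in(0,1)$, let $\alpha(\eta)$ be the least probability under $Q$ of rejecting $Q$, among tests that have power at least $\eta$ under $P$.

\begin{corollary}[Optimal testing]\label{cor:test}
Under \eqref{A}, $\TV(P,Q)=2\Phi(\sqrt V/2)-1+o(1)$. If also $d\ll n^{3/4}$, then for each fixed $\eta\in(0,1)$,
\[
\log\alpha(\eta)=-\KL(P\|Q)+\sqrt V\,\Phi^{-1}(\eta)+o(\sqrt V)=-(1+o(1))\,V/2 .
\]
\end{corollary}

\begin{corollary}[A sequence of thresholds]\label{cor:hier}
Assume \eqref{A} and fix $k\ge2$. There are constants $c_n$ with $\Lambda=S_k+c_n+o_P(1)$ if and only if $d\gg n^{(k+1)/(2k)}$.
\end{corollary}

\begin{remark}[Smaller dimensions]\label{rmk:small}
Let $K\in\cK_B$ and $n,d\to\infty$, with no condition on $\theta$. The subgraph induced on $\min\{n,\lfloor(1-\epsilon)/\lambda^2\rfloor\}$ vertices satisfies \eqref{A}, and passing to it cannot increase $\TV$ or $\KL$. For this subgraph $V\asymp\min\{n^3/d^4,d^2\}$. Corollary~\ref{cor:test} therefore gives both sides of the threshold $n^{3/4}$ of \cite{MWX} for every $d\to\infty$.

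If $\liminf\theta\ge1$, applying Theorem~\ref{thm:main}(b) to the subgraph and letting $\epsilon\to0$ gives $\KL(P\|Q)/d^2\to\infty$. Thus $\KL(P\|Q)=O(d^2)$ if and only if $\limsup\theta<1$, and our range ends at a phase transition. We call $\theta=1$ the spectral threshold.
\end{remark}

\subsection{A model without latent points}

Fix any ordering of the pairs. For $2\le k\le L$, let $R_k$ be the law of the graph generated one pair at a time as follows. Given the earlier pairs, $e$ is an edge with probability $\hat p_e$, the point of $[1/B,1-1/B]$ closest to
\[
p+\sqrt{p(1-p)}\,\sum_\gamma d\lambda^{|\gamma|+1}\bA_\gamma .
\]
The sum is over paths $\gamma$ that join the endpoints of $e$, use only earlier pairs, and have length $2\le|\gamma|\le k-1$. Note that $R_2=Q$.

\begin{theorem}\label{thm:model}
Under \eqref{A}, $\KL(P\|R_k)\lesssim d^2\theta^{k+1}+\theta^2$ uniformly in $2\le k\le L$. In particular, $\KL(P\|R_L)\lesssim n^2/d^4$.
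\end{theorem}

\begin{corollary}[What the graph reveals]\label{cor:ident}
Let $P$ and $\tilde P$ be RGGs on $n$ vertices that satisfy \eqref{A} and have the same edge density $p$. Denote their dimensions and eigenvalues by $(d,\lambda)$ and $(\tilde d,\tilde\lambda)$.
\begin{enumerate}
\item[(a)] If $d=\tilde d\gg\sqrt n$ and $\lambda=\tilde\lambda$, then $\TV(P,\tilde P)\to0$.
\item[(b)] If $d,\tilde d\gg n^{2/3}$ and $d\lambda^3=\tilde d\tilde\lambda^3$, then $\TV(P,\tilde P)\to0$.
\item[(c)] If $d\ll n^{2/3}$, then $\hat d=(T_3(\bA)/M_3)^4/(T_4(\bA)/M_4)^3$ satisfies $\hat d/d\to1$ in probability under $P$.
\end{enumerate}
\end{corollary}

For example, (b) applies to the kernel $\frac12+\frac t4$ in dimension $d$ and the kernel $\frac12+2^{2/3}\frac t4$ in dimension $2d$. So for $n^{2/3}\ll d\ll n^{3/4}$ the geometry can be detected, but its dimension cannot be estimated consistently without knowing the kernel. Part (c) shows that the exponent $2/3$ is sharp.

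\subsection{Discussions}

\paragraph{Related expansions}
Cycle expansions of a log-partition function go back to Aizenman, Lebowitz and Ruelle \cite{ALR}. Gaussian limits for log-likelihood ratios are known for block models \cite{Ban} and for the spiked Wigner model \cite{EKJ}. There the rank is fixed and the two laws are contiguous. Here the rank $d$ is at least of order $\sqrt n$, and the laws are asymptotically singular when $d\ll n^{3/4}$. Corollary~\ref{cor:hier} is analogous to the sequence of phase transitions found by Ch\'etelat and Wells \cite{CW} for Wishart matrices, whose density is explicit.

\paragraph{Proof techniques}
The chain rule was first applied to RGGs in \cite{BBN}. The idea of combining it with posterior estimates to reach $d\ll n$ in dense graphs is from \cite{MWX}, where the key estimate is $\|\E[X_{12}\mid A]\|_2\lesssim1/d$. We need the posterior mean itself, with error $d^{-2}$.

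Luo \cite{Luo} uses spherical integration by parts in a graph expansion of cumulants, and distinguishes attaching a new vertex from joining two existing ones. The same distinction organizes our expansion, which is carried out under the posterior. Bounding a conditional expectation through an orthogonal expansion in the unobserved noise is in the spirit of Sohn and Wein \cite{SW}. Sums over self-avoiding paths are familiar estimators near spectral thresholds; see Hopkins and Steurer \cite{HS}.

\paragraph{Limitations}
The expansion is proved under $P$ only. We do not identify the bounded remainder when $\theta\asymp1$. For $\theta\ge1$ we prove nothing beyond Remark~\ref{rmk:small}.

\section{Proof outline}\label{sec:outline}

\paragraph{Predicting one edge.}
Fix distinct vertices $u,v$ and a set $\cE$ of pairs that does not contain $uv$. Write
\[
\post{Y}=\E[Y\mid A_e,\ e\in\cE],\qquad\mu=\post{\kappa_{uv}} .
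\]
The conditional probability that $uv$ is an edge is then $p+\sqrt{p(1-p)}\,\mu$. For an array $y$, let $\Pi_k(y)$ be the sum of $y_\gamma$ over all paths $\gamma\subset\cE$ of length $k$ from $u$ to $v$, and let
\[
f(y)=\sum_{k=2}^{L-1}d\lambda^{k+1}\Pi_k(y).
\]

\begin{proposition}\label{prop:post}
Under \eqref{A}, uniformly in $u,v$ and $\cE$,
\[
\|\mu-f(\bA)\|_2\lesssim d^{-2},\qquad\|\mu\|_4\lesssim d^{-1}.
\]
\end{proposition}

There are about $n^2$ pairs, so the total squared error is $O(n^2/d^4)=O(\theta^2)$. Taking $\cE$ to be the set of earlier pairs and using the chain rule gives Theorem~\ref{thm:model} and Theorem~\ref{thm:main}(b). If $\cE$ consists of all other pairs, then $\mu$ is approximately a discrete derivative of $\Lambda$, and $f(\bA)$ is the same derivative of $S_L$. A Poincar\'e inequality for $P$ then gives Theorem~\ref{thm:main}(a).

\paragraph{Analyzing the posterior.}
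Integrating by parts in $x_u$ expresses $\post{X_{uv}}$, to leading order, as $\lambda\sum_j\post{\xi_{uj}X_{jv}}$. The variables $\xi_e$ are independent and centered given $x$, with variance close to one. Hence the expression inside the brackets has shrunk in $L^2$ by the factor $|\lambda|\sqrt n=\sqrt\theta$. We repeat the step at $j$. This grows a path from $u$, and the series converges because $\theta<1$. Paths that reach $v$ give $f$. Every other term contains additional inner products, and the same procedure shows that these terms contribute $O(d^{-2})$.

\section{Analysis of the posterior mean}

From now on we assume \eqref{A} and take $n$ and $d$ large. Any fixed power of $L$ is $o(\min\{n,d\})$. The standard facts (F1)--(F5) are stated in Appendix~\ref{app}.

\subsection{The kernel and the noise}

By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\kappa(t)=b_0+b_1t+b_2t^2+b_3t^3+O(t^4),\qquad\kappa'(t)=b_1+2b_2t+3b_3t^2+O(|t|^3),
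\end{equation}
where $b_j=O(1)$ and $|b_1|\asymp1$. Since $\E\kappa_{12}=0$, we have $b_0=-b_2/d+O(d^{-2})$. By (F3),
\begin{equation}\label{eq:lambda}
\lambda=\frac{\E[\kappa'(X_{12})(1-X_{12}^2)]}{d-1}=\beta+O(d^{-2}),\qquad\text{where }\beta=\frac{b_1}{d-1}.
\end{equation}

Let $\kappa_\perp(t)=\kappa(t)-d\lambda t$. Then $\|\kappa_\perp(X_{12})\|_2\lesssim1/d$. The operator $\kappa_\perp$ annihilates the spherical harmonics of degrees $0$ and $1$. It acts as a scalar on the harmonics of each higher degree, and each such space has dimension at least $d$. Its operator norm is therefore $O(d^{-3/2})$, which is less than $|\lambda|$. Write $\kappa^{*\ell}$ for the kernel of the $\ell$th power of the operator $\kappa$. Then $\kappa^{*\ell}(t)=d\lambda^\ell t+\kappa_\perp^{*\ell}(t)$ and, uniformly in $\ell\ge1$,
\begin{equation}\label{eq:powers}
\|\kappa^{*\ell}(X_{12})\|_2\lesssim|\lambda|^{\ell-1}d^{-1/2},\qquad\|\kappa_\perp^{*\ell}(X_{12})\|_2\lesssim|\lambda|^{\ell-1}d^{-1}.
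\end{equation}

Define the noise, its conditional variance, and the score of an edge by
\[
z_e=\bA_e-\kappa_e,\qquad\sigma_e^2=\frac{K(X_e)(1-K(X_e))}{p(1-p)},\qquad\xi_e=\frac{z_e}{\sigma_e^2}=\frac{\bA_e}{1+\bA_e\kappa_e}.
\]
The last equality is checked on the two values of $A_e$. These variables are bounded, $\sigma_e^2\asymp1$, and for sets of pairs $F,F'$,
\begin{equation}\label{eq:orth}
\E[\xi_F\xi_{F'}\mid x]=\mathbf 1\{F=F'\}\,\sigma_F^{-2},\qquad\E[z_Fz_{F'}\mid x]=\mathbf 1\{F=F'\}\,\sigma_F^2 .
\end{equation}
We have $\sigma_e^2=1+\frac{1-2p}{\sqrt{p(1-p)}}\kappa_e-\kappa_e^2=1+c_1X_e+O(X_e^2+1/d)$, with $c_1=O(1)$. So there is a constant $C_0$ such that
\begin{equation}\label{eq:sigma}
1-C_0/d\le\E\sigma_e^2\le1,\qquad\E\sigma_e^{-4}\le1+C_0/d .
\end{equation}
Let $F$ be a forest with at most $L$ edges. By (F2), the variables $\sigma_e^2-1$, $e\in F$, are independent, and each has $L^4$ norm $O(d^{-1/2})$. Expanding the product $\sigma_F^2$ gives
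\begin{equation}\label{eq:sigmaF}
\|\sigma_F^2-1\|_4\lesssim\frac{|F|}{\sqrt d},\qquad\Big\|\sigma_F^2-1-c_1\sum_{e\in F}X_e\Big\|_4\lesssim\frac{|F|^2}{d}.
\end{equation}
Finally, put $N=n(1+C_0/d)$ and $\rho=\sqrt{1-\epsilon/2}$. Then
\begin{equation}\label{eq:rho}
\max\{|\beta|,|\lambda|\}\sqrt N\le\rho,\qquad\sqrt N\lesssim d,\qquad N^k\lesssim n^k\ \text{ for }k\le L .
\end{equation}

\subsection{Integration by parts under the posterior}

A \emph{skeleton of size $m$} is a simple graph $F$ whose vertices are the roots $u,v$ and $m$ abstract vertices, each of which is connected to a root by a path. Its branching number is $\br(F)=\sum_w(\deg w-2)_+$. A \emph{labeling} is an injection $\iota$ of its vertices into $[n]$ that fixes $u$ and $v$ and satisfies $\iota(F)\subset\cE$.

\begin{lemma}\label{lem:norm}
Fix $s$. Let $F$ be a skeleton of size $m$ with $\br(F)\le s$. For each labeling $\iota$, let $\phi_\iota$ be a function of $x$ with $\|\phi_\iota\|_4\le\nu$. Then
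\[
\Big\|\sum_\iota\xi_{\iota(F)}\phi_\iota\Big\|_2\lesssim N^{m/2}\nu .
\]
\end{lemma}

\begin{proof}
Labelings with the same image $\iota(F)$ differ by an automorphism of $F$ that fixes the roots. Such an automorphism can be specified by a breadth-first search from the roots. A choice arises only at the roots and at the at most $s$ vertices of degree at least three, and each offers at most $(s+2)!$ options. So there are $O(1)$ automorphisms. By \eqref{eq:orth} and Cauchy--Schwarz, the squared norm is at most a constant times
\[
\sum_\iota\E[\sigma_{\iota(F)}^{-2}\phi_\iota^2]\le\nu^2\sum_\iota\big(\E\sigma_{\iota(F)}^{-4}\big)^{1/2}.
\]
The graph $F$ contains a forest with $m$ edges, and $2|F|\le2(m+2)+s$. Only $O(1)$ edges lie outside this forest, so (F2) and \eqref{eq:sigma} give $\E\sigma_{\iota(F)}^{-4}\lesssim(1+C_0/d)^m$. There are at most $n^m$ labelings.
\end{proof}

Let $H$ be a multiset of pairs of distinct vertices of a skeleton $F$ of size $m$. A \emph{term} of size $m$ and degree $|H|$ is a sum
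\[
Y=\sum_\iota c_\iota\,\xi_{\iota(F)}X_{\iota(H)},
\]
with deterministic coefficients $|c_\iota|\le1$. By Lemma~\ref{lem:norm} and (F1), if $\br(F)$ is bounded then
\begin{equation}\label{eq:trivial}
\|\post Y\|_2\le\|Y\|_2\lesssim N^{m/2}d^{-\min\{|H|,4\}/2}.
\end{equation}

To improve on this, note that the posterior density of $x$ is proportional to $\prod_{e\in\cE}(1+\bA_e\kappa_e)$. For a set $F\subset\cE$, multiplying this product by $\xi_F$ turns it into $\bA_F\prod_{e\in\cE\setminus F}(1+\bA_e\kappa_e)$. Let $a\ne w$ be vertices, and let $\psi$ be a monomial in the inner products. Applying (F3) in the variable $x_a$ gives
\begin{equation}\label{eq:ibp}
(d-1)\post{\xi_FX_{aw}\psi}=\post{\xi_FD_{aw}\psi}+\sum_{j:\,aj\in\cE\setminus F}\big\langle\xi_{F\cup\{aj\}}\,\kappa'(X_{aj})(X_{jw}-X_{aj}X_{aw})\,\psi\big\rangle .
\end{equation}
Here $X_{ww}=1$, and $D_{aw}$ is the derivation defined by $D_{aw}X_{ai}=X_{wi}-X_{aw}X_{ai}$ for $i\ne a$ and $D_{aw}X_e=0$ for $a\notin e$.

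Given a term $Y$, choose a pair $aw\in H$. Apply \eqref{eq:ibp} to each labeling, with $\psi$ the product over the other pairs of $H$, and expand $\kappa'$ by \eqref{eq:taylor}. Call $j$ \emph{old} if it is in the image of the labeling, and \emph{new} otherwise. We obtain
\begin{equation}\label{eq:step}
\post Y=\beta\post{Y'}+\frac{\post{\Ynew}+\post{\Yold}}{d-1},
\end{equation}
where the three pieces are as follows.
\begin{itemize}
\item $Y'$ collects the monomials $X_{jw}\psi$ with $j$ new. It is a term of size $m+1$. Its skeleton is $F$ with a pendant edge $aj$, and $jw$ replaces $aw$ in $H$.
\item $\Ynew$ is the rest of the contribution of new $j$. It is a combination of $O(1)$ terms of size $m+1$ and degree at least $|H|+1$, plus a Taylor remainder of $L^2$ norm $O(N^{(m+1)/2}d^{-2})$.
\item $\Yold$ is the contribution of old $j$ and of $D_{aw}\psi$. It is a combination of $O(m+1)$ terms of size $m$, plus a Taylor remainder of $L^2$ norm $O((m+1)N^{m/2}d^{-3/2})$. These terms have degree at least $|H|-2$. They have degree at least $|H|-1$ if the pairs of $H$ are distinct.
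\end{itemize}
We use \eqref{eq:step} only when $|H|\le3$ and $\br(F)$ is bounded. The combinations then have bounded coefficients. All the resulting skeletons have branching number at most $\br(F)+2$, and the bounds on the remainders come from Lemma~\ref{lem:norm}.

\begin{lemma}\label{lem:gain}
Fix $s$, and let $Y$ be a term of size $m$ with $\br(F)\le s$. The bound
\[
\|\post Y\|_2\lesssim(m+1)^qN^{m/2}d^{-q}
\]
holds with $q=1$ if $|H|\ge1$. It holds with $q=2$ if $|H|\ge3$ or if $H$ consists of two distinct pairs.
\end{lemma}

\begin{proof}
In view of \eqref{eq:trivial}, three cases remain:
\begin{center}
(i) $|H|=1$ and $q=1$;\qquad(ii) $|H|=3$ and $q=2$;\qquad(iii) two distinct pairs and $q=2$.
\end{center}
We treat them in this order, each for all $s$. In each case it suffices to show that
\begin{equation}\label{eq:side}
\|\post{\Ynew}\|_2+\|\post{\Yold}\|_2\lesssim(m+1)^qN^{m/2}d^{1-q}.
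\end{equation}
Indeed, $Y'$ belongs to the same case as $Y$. We apply \eqref{eq:step} to $Y'$ with the pair $jw$, integrating at the new leaf $j$, and continue in this way. The successive skeletons are $F$ with one pendant path, so their branching numbers are at most $s+1$. The process ends, since a term of size greater than $n-2$ is zero. By \eqref{eq:side} and \eqref{eq:rho},
\[
\|\post Y\|_2\lesssim\sum_{t\ge0}|\beta|^t(m+t+1)^qN^{(m+t)/2}d^{-q}\lesssim(m+1)^qN^{m/2}d^{-q}.
\]

It remains to check \eqref{eq:side}. In case (i), \eqref{eq:trivial} gives $\|\Ynew\|_2\lesssim N^{(m+1)/2}/d$ and $\|\Yold\|_2\lesssim(m+1)N^{m/2}$. As $\sqrt N\lesssim d$, this proves the assertion for $q=1$.

In cases (ii) and (iii), every term of $\Yold$ has degree at least one. The assertion for $q=1$ gives $\|\post{\Yold}\|_2\lesssim(m+1)^2N^{m/2}/d$. The terms of $\Ynew$ have degree at least four in case (ii), so \eqref{eq:trivial} applies. They have degree at least three in case (iii), so \eqref{eq:trivial} or case (ii) applies. Either way $\|\post{\Ynew}\|_2\lesssim(m+1)^2N^{(m+1)/2}d^{-2}$, and \eqref{eq:side} follows.
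\end{proof}

\subsection{Proof of Proposition~\ref{prop:post}}

\subsubsection{Step 1: Extracting the paths}

\begin{lemma}\label{lem:paths}
$\|\mu-\post{f(\xi)}\|_2\lesssim d^{-2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $\mu$ equals $b_1\post{X_{uv}}+b_2(\post{X_{uv}^2}-1/d)+b_3\post{X_{uv}^3}$ up to an error of $L^2$ norm $O(d^{-2})$. The cubic part is $O(d^{-2})$ by Lemma~\ref{lem:gain}.

For the quadratic part, use \eqref{eq:ibp} with $F=\emptyset$, $a=u$, $w=v$ and $\psi=X_{uv}$. Since $D_{uv}X_{uv}=1-X_{uv}^2$,
\[
d\post{X_{uv}^2}-1=\sum_{j:\,uj\in\cE}\post{\xi_{uj}\kappa'(X_{uj})(X_{jv}-X_{uj}X_{uv})X_{uv}} .
\]
Every $j$ here is new, because $uv\notin\cE$. The monomial $X_{jv}X_{uv}$ has two distinct pairs, and the other monomials have degree at least three. By Lemma~\ref{lem:gain}, and Lemma~\ref{lem:norm} for the Taylor remainder, the right side has norm $O(\sqrt Nd^{-2})$. Thus $\|\post{X_{uv}^2}-1/d\|_2\lesssim d^{-2}$.

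For the linear part, let $Y_m=\sum_\gamma\xi_\gamma X_{av}$. The sum is over paths $\gamma\subset\cE$ of length $m$ that start at $u$ and avoid $v$, and $a$ is the last vertex of $\gamma$. So $Y_0=X_{uv}$. Apply \eqref{eq:step} to $Y_m$, integrating at $a$. Then $Y'=Y_{m+1}$. The only monomials of degree two in $\Ynew$ are $X_{aj}X_{jv}$ and $X_{aj}X_{av}$, and both have distinct pairs. The only part of $\Yold$ of degree zero comes from $j=v$, and it equals $b_1\Pi_{m+1}(\xi)$. Lemma~\ref{lem:gain} yields
\[
\big\|\post{Y_m}-\beta\post{Y_{m+1}}-\beta\post{\Pi_{m+1}(\xi)}\big\|_2\lesssim(m+1)^2N^{m/2}d^{-2}.
\]
Multiply by $\beta^m$ and sum over $m$. Since $\Pi_1=0$, \eqref{eq:rho} gives
\[
\Big\|\mu-\sum_{k\ge2}b_1\beta^k\post{\Pi_k(\xi)}\Big\|_2\lesssim d^{-2}.
\]

By Lemma~\ref{lem:norm}, $\|\Pi_k(\xi)\|_2\lesssim N^{(k-1)/2}$. By \eqref{eq:lambda},
\[
|b_1\beta^k-d\lambda^{k+1}|\lesssim k\max\{|\beta|,|\lambda|\}^{k-1}d^{-2}.
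\]
So replacing $b_1\beta^k$ by $d\lambda^{k+1}$ costs $O(d^{-2}\sum_kk\rho^{k-1})=O(d^{-2})$. The indices $k\ge L$ then contribute $O(\sqrt N\,d^{-2}\rho^{L-2})=O(d^{-2})$.
\end{proof}

\subsubsection{Step 2: From scores to observed edges}

\begin{lemma}\label{lem:convert}
Uniformly in $2\le k\le L$,
\[
\|\Pi_k(\bA)-\Pi_k(z)\|_2\lesssim\frac{k^3n^{(k-1)/2}}{\sqrt d},\qquad\|\Pi_k(\bA)-\post{\Pi_k(\xi)}\|_2\lesssim\frac{k^5n^{(k-1)/2}}{d}.
\]
\end{lemma}

\begin{proof}
Number the positions along a path $0,\dots,k$ and its edges $1,\dots,k$. Expand $\prod_{e\in\gamma}(z_e+\kappa_e)$ according to the set $I\subset[k]$ of edges that receive $z$. Call an interior position \emph{free} if neither edge next to it is in $I$. At each free position $j$, apply $1=\E_j+(1-\E_j)$ to the product of the $\kappa_e$, where $\E_j$ integrates out the latent point at that position. Let $J$ be the set of positions that receive $\E_j$. This gives $\Pi_k(\bA)=\sum_{I,J}Y_{I,J}$.

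The positions outside $J$ cut the edges outside $I$ into $r$ runs of consecutive edges. Let the $i$th run have length $\ell_i$, and let $h_i$ be the pair formed by its two ends. Then $t:=|J|=\sum_i(\ell_i-1)$. The runs determine $(I,J)$, so at most $k^{2r}$ choices of $(I,J)$ have $r$ runs. The contribution of one path to $Y_{I,J}$ is
\begin{equation}\label{eq:summand}
z_I\,\Big[\prod_{j\text{ free},\,j\notin J}(1-\E_j)\Big]\prod_{i=1}^r\kappa^{*\ell_i}(X_{h_i}).
\end{equation}
It does not depend on the labels at the positions in $J$. Hence $Y_{I,J}$ is a sum of \eqref{eq:summand} over at most $n^{k-1-t}$ labelings of the other positions, with deterministic weights in $[0,n^t]$.

The operators $1-\E_j$ are orthogonal projections acting on variables that do not appear in $\sigma_I^2$. The edges of $I$ and the pairs $h_i$ together form a path. By \eqref{eq:orth}, (F2), \eqref{eq:powers} and \eqref{eq:sigma}, the second moment of \eqref{eq:summand} is at most $\lambda^{2t}(C/d)^r$.

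Two labelings give orthogonal summands unless they have the same set of $z$-edges and the same set of labels. The first requirement comes from \eqref{eq:orth}. If it holds, a label used by only one of the two labelings sits at a free position, and integrating out its latent point gives zero. The positions outside $J$, with the edges of $I$, form $r+1$ disjoint paths, some of which may be single points. The first and the last are pinned by $u$ and $v$. So for $r\ge1$, at most $(r-1)!\,2^{r-1}\le(2k)^r$ labelings share both sets. Using $n\lambda^2\le1$, we get
\begin{equation}\label{eq:YIJ}
\|Y_{I,J}\|_2^2\le n^{2t}\,n^{k-1-t}(2k)^r\lambda^{2t}(C/d)^r\le n^{k-1}(2Ck/d)^r .
\end{equation}
As $k^5=o(d)$, the parts with at least $r_0\in\{1,2\}$ runs have total norm $O(n^{(k-1)/2}(k^5/d)^{r_0/2})$. The part with no run is $\Pi_k(z)$, which proves the first claim.

For the second claim, note that $\Pi_k(\bA)=\post{\Pi_k(\bA)}$, and that the parts with $r\ge2$ are already small enough. If $r=1$, every free position is in $J$, and
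\[
Y_{I,J}=n^t\sum_\iota c_\iota\,z_{\iota(F)}\,\kappa^{*(t+1)}(X_{\iota(h_1)}),\qquad|c_\iota|\le1 .
\]
Here $F$ is a skeleton of size $m=k-1-t$, made of a path from $u$ and a path from $v$. The contribution of $\kappa_\perp^{*(t+1)}$ has norm $O(n^{(k-1)/2}/d)$, by the computation in \eqref{eq:YIJ} with the second bound of \eqref{eq:powers}.

In the contribution of $d\lambda^{t+1}X_{h_1}$, write $z_F=\xi_F+\xi_F(\sigma_F^2-1)$. Apply Lemma~\ref{lem:gain} with $q=1$ to the first part. Apply Lemma~\ref{lem:norm} to the second part, where $\|(\sigma_F^2-1)X_{h_1}\|_4\lesssim k/d$ by \eqref{eq:sigmaF} and (F2). The posterior expectation of this contribution thus has norm at most a constant times
\[
n^t|\lambda|^tN^{m/2}k/d\lesssim k\,n^{(k-1)/2}/d .
\]
There are at most $k^2$ parts with $r=1$.

Finally, $\Pi_k(z)-\Pi_k(\xi)=\sum_\gamma\xi_\gamma(\sigma_\gamma^2-1)$. By \eqref{eq:sigmaF} and Lemma~\ref{lem:norm}, this is $c_1$ times a sum of $k$ terms of degree one, plus a remainder of norm $O(k^2n^{(k-1)/2}/d)$. By Lemma~\ref{lem:gain}, its posterior expectation has norm $O(k^2n^{(k-1)/2}/d)$.
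\end{proof}

Note that $d|\lambda|^{k+1}n^{(k-1)/2}\asymp\theta^{(k-1)/2}/d$. Summing the bounds of Lemma~\ref{lem:convert} gives
\begin{equation}\label{eq:ff}
\|f(\bA)-f(z)\|_2\lesssim\sqrt\theta\,d^{-3/2},\qquad\|f(\bA)-\post{f(\xi)}\|_2\lesssim d^{-2}.
\end{equation}
Together with Lemma~\ref{lem:paths}, this proves the first bound of Proposition~\ref{prop:post}.

\subsubsection{Step 3: The fourth moment}

\begin{lemma}\label{lem:four}
Uniformly in $2\le k\le L$, $\|\Pi_k(\xi)\|_4\lesssim k\,n^{(k-1)/2}$.
\end{lemma}

\begin{proof}
Expand the fourth moment over quadruples of paths. A quadruple contributes only if each of its edges lies on at least two of the paths. Call a vertex a \emph{junction} if it lies on at least three paths, and let $g$ be the number of junctions other than $u$ and $v$. If the quadruple uses $m$ vertices other than $u$ and $v$, then $2m+g\le4(k-1)$.

The junctions cut each path into at most $g+1$ segments. An interior vertex of a segment lies on exactly two paths, which must share both of their edges at that vertex. So a segment that has an interior vertex coincides with a segment of exactly one other path, its partner. Up to relabeling, the quadruple is determined by the position (or absence) of each junction on each path, and by the partners of the segments. This leaves at most $k^{4g}(4g+4)^{4g+4}\le(Ck)^{8g+4}$ patterns. Each has at most $n^{2(k-1)-g/2}$ labelings.

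An edge on three or more paths is itself a segment, so there are at most $4g+4$ such edges. Given $x$, each contributes a bounded factor. Each of the at most $2k$ remaining edges contributes $\sigma_e^{-2}\le e^{C(|X_e|+1/d)}$. By H\"older's inequality, (F1) and $k^2=o(d)$, the product of the latter factors has bounded expectation. Therefore
\[
\E\,\Pi_k(\xi)^4\le n^{2(k-1)}\sum_{g\ge0}(C'k)^{8g+4}n^{-g/2}\lesssim k^4n^{2(k-1)}.\qedhere
\]
\end{proof}

Let $\tilde\mu=\post{f(\xi)}$. By Jensen's inequality and Lemma~\ref{lem:four}, $\|\tilde\mu\|_4\lesssim1/d$. Either $|\mu|\le2|\tilde\mu|$ or $|\mu|\le2|\mu-\tilde\mu|$. Since $\mu$ is bounded, it follows that $\mu^4\lesssim\tilde\mu^4+(\mu-\tilde\mu)^2$. Lemma~\ref{lem:paths} now gives $\E\mu^4\lesssim d^{-4}$, which completes the proof of Proposition~\ref{prop:post}. \qed

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:model} and Theorem~\ref{thm:main}(b)}

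For a pair $e=uv$, let $\mu_e$ and $f_e$ be the quantities of Section~\ref{sec:outline} with $\cE$ the set of earlier pairs. Put $p_e=p+\sqrt{p(1-p)}\,\mu_e$, which lies in $[1/B,1-1/B]$. By the chain rule,
\[
\KL(P\|R_k)=\sum_e\E\,\KL\big(\mathrm{Bern}(p_e)\,\|\,\mathrm{Bern}(\hat p_e)\big)\lesssim\sum_e\E(p_e-\hat p_e)^2 .
\]
The projection in the definition of $\hat p_e$ can only reduce the distance to $p_e$. By \eqref{eq:orth}, (F2) and \eqref{eq:sigma}, $\|\Pi_j(z)\|_2\le n^{(j-1)/2}$. Lemma~\ref{lem:convert} then gives $\|\Pi_j(\bA)\|_2\lesssim n^{(j-1)/2}$ for $j\le L$. By Proposition~\ref{prop:post},
\[
\|p_e-\hat p_e\|_2\lesssim d^{-2}+\sum_{j\ge k}\theta^{(j-1)/2}/d\lesssim d^{-2}+\theta^{(k-1)/2}/d .
\]
Squaring, summing over $e$ and using $n\asymp\theta d^2$ gives $\KL(P\|R_k)\lesssim\theta^2+d^2\theta^{k+1}$. For $k=L$ we have $d^2\theta^{L+1}\lesssim n(1-\epsilon)^{L-2}\theta^2\lesssim\theta^2$. This proves Theorem~\ref{thm:model}.

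For Theorem~\ref{thm:main}(b), the chain rule and Taylor's theorem give
\[
\KL(P\|Q)=\frac12\sum_e\E\mu_e^2+O\Big(\sum_e\E|\mu_e|^3\Big).
\]
Each cycle consists, in exactly one way, of a pair $e$ and a path of earlier pairs. By \eqref{eq:orth}, (F2) and \eqref{eq:sigma},
\[
\sum_e\|f_e(z)\|_2^2=\sum_{k=3}^Ld^2\lambda^{2k}M_k(\E\sigma_{12}^2)^{k-1}=\big(1+O(n^{-1}+d^{-1})\big)V,
\]
where we used $M_k=(1+O(k^2/n))n^k/(2k)$ and $\theta\le1-\epsilon$. Next, $\sqrt V\asymp n\sqrt\theta/d$. So Proposition~\ref{prop:post} and \eqref{eq:ff} give
\[
\Big(\sum_e\|\mu_e-f_e(z)\|_2^2\Big)^{1/2}\lesssim n\big(d^{-2}+\sqrt\theta\,d^{-3/2}\big)\lesssim(n^{-1/2}+d^{-1/2})\sqrt V .
\]
Since $d\gtrsim\sqrt n$, we conclude that $\sum_e\E\mu_e^2=(1+O(n^{-1/4}))V$. Finally, by Cauchy--Schwarz and the fourth moment bound,
\[
\sum_e\E|\mu_e|^3\lesssim\sqrt V\,(n^2d^{-4})^{1/2}\asymp V/\sqrt n .
\]
This proves part (b). \qed

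\subsection{Proof of Theorem~\ref{thm:main}(a) and (c)}

For each pair $e$, a function $U$ of $(x,A)$ can be written uniquely as $U=U_0+\bA_e\,\partial_eU$, where $U_0$ and $\partial_eU$ do not depend on $A_e$.

\begin{lemma}\label{lem:poincare}
For every bounded $U$, $\E\,\Var(U\mid x)\lesssim\sum_e\|\partial_eU\|_2^2$. If $U$ is a function of $A$ alone and $|\partial_eU|\le\exp(\sqrt n)$ for all $e$, then for a constant $c>0$,
\[
\Var(\E[U\mid x])\lesssim\sum_e\big\|\E[\partial_eU\mid x]\big\|_2^2+\exp(-c(n+d)).
\]
\end{lemma}

\begin{proof}
The first claim is the Efron--Stein inequality, applied given $x$. For the second, write $U$ as a multilinear polynomial in $(\bA_e)$. Then $G=\E[U\mid x]$ is the same polynomial evaluated at $(\kappa_e)$, and its partial derivatives are $G_e=\E[\partial_eU\mid x]$. The spherical gradient of $G$ in $x_i$ is a projection of $\sum_{j\ne i}G_{ij}\kappa'(X_{ij})x_j$. By (F3),
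\[
\Var(G)\lesssim\frac1d\,\E\Big[\Big\|\sum_jx_jx_j^\top\Big\|_{\mathrm{op}}\sum_eG_e^2\Big].
\]
By (F4), the operator norm is $O(1+n/d)=O(d)$ outside an event of probability $2\exp(-c'(n+d))$. On that event the integrand is at most $n^3\exp(2\sqrt n)$.
\end{proof}

Now let $\mu_e$, $f_e$ and $\Pi_{k,e}$ refer to the pair $e$ with $\cE$ the set of all other pairs. Then $\partial_eT_k(\bA)=\Pi_{k-1,e}(\bA)$ and $\partial_eS_L=f_e(\bA)$. For $k\le L$ these are bounded by $\exp(O(\log^3n))$.

\paragraph{Part (a).}
The ratio $P(A)/Q(A)$ is $1+\bA_e\mu_e$ times a function of the other pairs. This factor is bounded above and below by positive constants, so $\partial_e\Lambda=\mu_e+O(\mu_e^2)$. Proposition~\ref{prop:post} gives
\[
\|\partial_e(\Lambda-S_L)\|_2\lesssim\|\mu_e-f_e(\bA)\|_2+\|\mu_e\|_4^2\lesssim d^{-2}.
\]
By Lemma~\ref{lem:poincare} and the law of total variance, $\Var(\Lambda-S_L)\lesssim n^2d^{-4}\asymp\theta^2$.

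\paragraph{Part (c).}
For $3\le j\le L$, let $U=T_j(\bA)-T_j(z)$. Then $\partial_eU=\Pi_{j-1,e}(\bA)-\Pi_{j-1,e}(z)$. Since $z$ is conditionally centered,
\[
\E[U\mid x]=\E[T_j(\bA)\mid x],\qquad\E[\partial_eU\mid x]=\E[\partial_eT_j(\bA)\mid x].
\]
Apply the first claim of Lemma~\ref{lem:poincare} to $U$ and the second to $T_j(\bA)$. With Lemma~\ref{lem:convert}, this gives
\begin{equation}\label{eq:TT}
\Var\big(T_j(\bA)-T_j(z)\big)\lesssim j^6n^j/d .
\end{equation}

Realize $A_e=\mathbf 1\{\omega_e\le K(X_e)\}$ with independent uniform variables $\omega_e$ on $[0,1]$, and set $A'_e=\mathbf 1\{\omega_e\le p\}$. Then $A'$ has law $Q$ and is independent of $x$. Given $x$, the vectors $(z_e,\bA'_e)$ are independent and centered. So, for any one $j$-cycle $\gamma$,
\[
\|T_j(z)-T_j(\bA')\|_2^2=M_j\,\E(z_\gamma-\bA'_\gamma)^2 .
\]
The last expectation is bounded uniformly in $j$, because $\E z_\gamma^2=\E\sigma_\gamma^2\lesssim(\E\sigma_{12}^2)^{j-1}\le1$. It tends to zero for fixed $j$, because the factors are bounded and $\|z_e-\bA'_e\|_2\to0$. Together with \eqref{eq:TT}, this shows that
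\begin{equation}\label{eq:couple}
\|T_j(\bA)-\E T_j(\bA)-T_j(\bA')\|_2\le\delta_j\,n^{j/2},
\end{equation}
where $\delta_j\lesssim1$ uniformly in $j\le L$, and $\delta_j\to0$ for each fixed $j$.

Fix $k\ge2$, so that $\sqrt{V_k}\asymp d\theta^{(k+1)/2}$. By \eqref{eq:couple}, the $L^2$ distance between
\[
\frac{S_L-S_k-\E[S_L-S_k]}{\sqrt{V_k}}\qquad\text{and}\qquad\sum_{j=k+1}^L\frac{d\lambda^j\sqrt{M_j}}{\sqrt{V_k}}\cdot\frac{T_j(\bA')}{\sqrt{M_j}}
\]
is $O(\sum_{j=k+1}^L\theta^{(j-k-1)/2}\delta_j)=o(1)$. The variables $T_j(\bA')/\sqrt{M_j}$ are orthonormal. Their weights are dominated by a fixed geometric sequence, and the sum of the squared weights tends to one. Pass to any subsequence along which $p$ and each weight converge. Truncating the sum and using (F5) shows that it converges in law to $\cN(0,1)$.

This proves the first assertion of (c). The second follows from the case $k=2$ and part (a), since $\E\Lambda=\KL(P\|Q)$ and $\theta^2\asymp V/n$. \qed

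\subsection{Proofs of Corollaries~\ref{cor:test}--\ref{cor:ident}}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
We have $\TV(P,Q)=\E(1-e^{-\Lambda})_+$. Pass to a subsequence along which $V\to V_*\in[0,\infty]$. If $V_*<\infty$, Theorem~\ref{thm:main} shows that $\Lambda$ converges in law to $\cN(V_*/2,V_*)$. The expectation then tends to $2\Phi(\sqrt{V_*}/2)-1$. If $V_*=\infty$, then $\Lambda\to\infty$ in probability, and the expectation tends to one.

Now let $d\ll n^{3/4}$, so that $V\to\infty$. For every $t$, the test that rejects when $\Lambda\ge t$ does so with probability at most $e^{-t}$ under $Q$. Every test of power at least $\eta$ rejects with probability at least $e^{-t}(\eta-P[\Lambda>t])$ under $Q$. Use $t=\KL(P\|Q)-\sqrt V(\Phi^{-1}(\eta)\pm\delta)$, with the plus sign in the first bound and the minus sign in the second. Apply Theorem~\ref{thm:main}(c) and let $\delta\to0$.
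\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hier}]
We have $V_k\asymp d^2\theta^{k+1}\asymp n^{k+1}/d^{2k}$, so the stated condition is $V_k\to0$. If it holds, then $\theta\to0$, and Theorem~\ref{thm:main}(a) and (c) give the expansion. Otherwise $V_k\gtrsim1$ along a subsequence. There $V_k/\theta^2\gtrsim\max\{\theta^{-2},d^2\theta^{k-1}\}\to\infty$. So $\Lambda-S_k$, centered and divided by $\sqrt{V_k}$, converges in law to $\cN(0,1)$. It therefore cannot be within $o_P(1)$ of a constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
Given $n$ and $B$, the law $R_L$ depends only on $(p,d,\lambda)$, and $R_3$ depends only on $(p,d\lambda^3)$. Also $d^2\theta^4\asymp n^4/d^6$. Parts (a) and (b) now follow from Theorem~\ref{thm:model}, Pinsker's inequality and the triangle inequality.

For (c), let $j\in\{3,4\}$. We have $\E T_j(\bA)/M_j=d\lambda^j+\tr(\kappa_\perp^j)$, where $|\tr(\kappa_\perp^j)|\lesssim|\lambda|^{j-2}d^{-2}=o(d|\lambda|^j)$. By \eqref{eq:couple}, $T_j(\bA)/M_j$ has standard deviation $O(n^{-j/2})$. This is $o(d|\lambda|^j)$ for both values of $j$ when $d\ll n^{2/3}$. Hence $T_j(\bA)/M_j=(1+o_P(1))d\lambda^j$, and $\hat d=(1+o_P(1))d$.
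\end{proof}

\appendix
\section{Useful facts about the sphere and signed cycles}\label{app}

\begin{itemize}
\item[(F1)] The variable $X_{12}$ is symmetric, $\E X_{12}^2=1/d$, and $\E e^{tX_{12}}\le e^{t^2/(2d)}$ for all real $t$. In particular, $\|X_{12}\|_q\lesssim d^{-1/2}$ for fixed $q$.

\item[(F2)] If $F$ is a forest, the variables $X_e$, $e\in F$, are independent and identically distributed. This follows from rotational invariance, by removing one leaf at a time.

\item[(F3)] The smallest nonzero eigenvalue of $-\Delta$ on $S^{d-1}$ is $d-1$, and its eigenfunctions are the linear functions. Thus, for $y$ uniform on the sphere, a fixed vector $a$, and a $C^1$ function $h$ with spherical gradient $\nabla h$,
\[
(d-1)\,\E[(a^\top y)\,h(y)]=\E\big[(a-(a^\top y)y)^\top\nabla h(y)\big].
\]
Moreover, $\Var\,G(x)\le\frac1{d-1}\sum_i\E|\nabla_iG(x)|^2$ for every $C^1$ function $G$ on $(S^{d-1})^n$.

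\item[(F4)] There are absolute constants $C,c>0$ such that $\|\sum_jx_jx_j^\top\|_{\mathrm{op}}\le C(1+n/d)$ with probability at least $1-2\exp(-c(n+d))$. This is \cite[Theorem 5.39]{Ver}, applied to the isotropic sub-Gaussian rows $\sqrt d\,x_j$ with deviation $\sqrt{n+d}$.

\item[(F5)] Let $A'\sim G(n,p)$ with $p\to p_0\in(0,1)$. For each fixed $k$, the variables $T_j(\bA')/\sqrt{M_j}$, $3\le j\le k$, converge jointly in law to independent standard normal variables. See Janson \cite{Jan} or \cite[Section 6.4]{JLR}.
\end{itemize}

\end{document}
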